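\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\LN}{\mathrm{LN}}
\newcommand{\lerp}{\mathrm{lerp}}

\title{RWKV-7 Recognizes Regular Languages\\ by Erasing and Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Peng et al.\ that every regular language is recognized by a 4-layer RWKV-7 model. Earlier proofs reproduce the transition matrices of an automaton exactly, by factoring them into rank-one updates. We track only which coordinates of the state are positive. Two operations then suffice: erasing a coordinate and averaging two coordinates. The construction needs only three layers, and all of its gates are constants that the architecture's parameterization attains.
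\end{abstract}

\section{Introduction}

A finite automaton may move all of its states on a single token, whereas the transition matrix of an RWKV-7 head is only diagonal plus rank one. \citet[Theorem 3]{peng} showed that four RWKV-7 layers can nevertheless recognize any regular language. Three of their layers maintain a clock and a window of recent tokens. The fourth works one block of tokens behind the input, applying a factorization of the previous block's transition matrix at one factor per token.

We keep their clock, window and delay, but we do not reproduce the transition matrix. The output of a head is normalized, so a state of the automaton can be represented by \emph{any} positive number in the corresponding coordinate. Positivity passes from one coordinate to another when the two are averaged, and averaging is one step of the ordinary delta rule. The resulting proof is simpler in four ways:

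\begin{itemize}
\item \textbf{No matrix factorization.} A two-line schedule, the same for every map on the states, replaces the decomposition into swaps and copies and the realization of each kind of factor.
\item \textbf{No boundary cases.} One readout formula is correct at every position. The first block is not special, and no unapplied factors have to be supplied at the last token.
\item \textbf{No buffer layer.} A scalar decay already stores the recent tokens, without a clock. This reduces the depth from four to three.
\item \textbf{No modified architecture.} The original proof doubles the rank-one term and then rescales. It uses learning rates $0$ and $1$ and decay $1/2$, which the gates cannot attain. We work directly in RWKV-7 with constant gates.
\end{itemize}

The proof is self-contained, including the treatment of LayerNorm, the residual stream and the MLP.

\section{Background}

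\paragraph{Block Simulation.}
The closest work after \citet{peng} is that of \citet{merrill}. They reuse its first three layers and factor each block into overwrite matrices, which extends the four-layer theorem to weighted automata when the gates are unrestricted. \citet{deltaproduct} adapt block simulation to group word problems with non-expansive transitions. For general regular languages they use the Krohn--Rhodes theorem, and their depth depends on the language. \citet{ckda} reach three layers for a different architecture, whose signed decays give a one-layer clock, by allowing expansive transitions. The bound they list for RWKV-7 is four.

\paragraph{Borrowed Ideas.}
Besides the delayed blocks, we take from \citet{peng} the use of normalization to read signs, of token shift to detect the first position, and of MLPs as lookup tables. Our clock is a damped form of the alternating reflections of \citet{grazzi} and \citet{peng}. Storing a string in the digits of one number, with gaps between the possible values, goes back at least to \citet{siegelmann}. Averaging projections were used to spread positivity along a path by \citet{comin}, in quantum automata for certain piecewise testable languages. Alternating between two banks of registers is ordinary double buffering. Our contribution is to simulate arbitrary automata by erasing and averaging, and to obtain the theorem from this with constant gates.

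\section{Architecture}\label{sec:arch}

Vectors are rows, $e_i$ is the $i$th standard basis vector, and $\lerp(x,y,\mu)=x+(y-x)\odot\mu$. LayerNorm, written $\LN$, rescales a vector to mean $0$ and variance $1$ and then applies a learned gain and bias. These are $1$ and $0$ unless we say otherwise.

\paragraph{The Model.}
RWKV-7 embeds each token in $\mathbb R^D$ and normalizes it to start the residual stream. Each layer adds to the stream the output of a time mixing module and then that of an MLP. Each module reads the stream through its own LayerNorm. A final LayerNorm and a linear map give the output.

Let $x_t$ be the input of a module, with $x_0=0$. Each projection acts on its own \emph{token shift} $\lerp(x_t,x_{t-1},\mu)$. The MLP is $x\mapsto\mathrm{ReLU}(xW_1)^2W_2$, with $4D$ hidden units. Time mixing computes $r_t,k_t,v'_t$ by linear projections. Its value is $v_t=v'_t$ in the first layer and $v_t=\lerp(v_t^{\mathrm{first}},v'_t,\nu_t)$ in later ones, where $v_t^{\mathrm{first}}$ is the first layer's value. The vectors are split into heads of dimension $d$, and each head computes
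\begin{align*}
S_t&=S_{t-1}\bigl(\mathrm{diag}(w_t)-\hat\kappa_t^T(a_t\odot\hat\kappa_t)\bigr)+v_t^T\tilde k_t,\qquad S_0=0,\\
p_t&=\LN(r_tS_t^T)+\bigl(r_t(\rho\odot\tilde k_t)^T\bigr)v_t .
\end{align*}
Here $\hat\kappa_t$ is $k_t\odot\xi$ scaled to unit length, and $\tilde k_t=k_t\odot\lerp(1,a_t,\alpha)$. The heads are concatenated and the module outputs $(g_t\odot p_t)W_o$.

The gates $w_t,a_t,\nu_t,g_t$ are computed by small networks. When the input weights of those networks are zero, the gates are freely chosen constants, with entries of $a$ and $\nu$ in $(0,1)$ and entries of $w$ in $(\exp(-e^{-1/2}),1)=(0.545\ldots,1)$.

\paragraph{Our Parameters.}
Throughout, $\xi=g=1$, $\alpha=\rho=0$, $\nu=\frac12$ and $a=\frac34$. Each head has a constant scalar decay $w\in[\frac35,1)$. Token shift is off ($\mu=0$) except in one coordinate, specified in Lemma~\ref{lem:wiring}. For unit keys a head reduces to
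\begin{equation}\label{eq:wkv}
S_t=S_{t-1}\bigl(wI-\tfrac34k_t^Tk_t\bigr)+v_t^Tk_t,\qquad p_t=\LN(r_tS_t^T).
\end{equation}

\paragraph{Conventions.}
As in the proof of \citet{peng}, arithmetic is exact and normalization is invariant under positive scaling, so no $\epsilon$ is added to the variance. A model accepts a nonempty string if its output at the last token is positive. No start symbol is needed. To classify the empty string as well, one may prepend a symbol that fixes every state of the automaton.

\section{Expressivity with Constant Gates}

\subsection{Warmup: Erasing and Averaging}

For $w=\frac34$, the transition in \eqref{eq:wkv} is $\frac34$ times the projection $I-k^Tk$. With $k=e_i$, this projection \emph{erases} coordinate $i$, setting it to zero. With $k=(e_i-e_j)/\sqrt2$, it \emph{averages} coordinates $i$ and $j$, replacing both by their mean. These two operations can evaluate any map on $Q=\{1,\dots,n\}$.

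\begin{lemma}\label{lem:avg}
Let $f:Q\to Q$. Let $X\in\mathbb R^n$ be a positive multiple of $e_p$, and let $Y\in\mathbb R^n$ be arbitrary. Run the following $2n$ steps, which do not depend on $p$:
\begin{enumerate}
\item for $q=1,\dots,n$, erase $Y_q$;
\item for $q=1,\dots,n$, average $X_q$ and $Y_{f(q)}$.
\end{enumerate}
After every step, $X$ is nonnegative, nonzero and supported on $\{q:f(q)=f(p)\}$. At the end, $Y$ is a positive multiple of $e_{f(p)}$.
\end{lemma}

\begin{proof}
The erasures do not change $X$, and they leave $X_p$ as the only nonzero coordinate. Let $C$ consist of $Y_{f(p)}$ and the coordinates $X_q$ with $f(q)=f(p)$. Each averaged pair lies wholly inside or wholly outside $C$, so the coordinates outside $C$ stay zero. Averaging nonnegative numbers keeps them nonnegative and keeps positive ones positive. Hence $X_p$ is always positive, and $Y_{f(p)}$ is positive from the time it is averaged with $X_p$.
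\end{proof}

\subsection{Main Result: Three Layers Recognize Every Regular Language}

We use each head to store one vector and report one sign. The next definition describes such models. Lemma~\ref{lem:wiring} shows that RWKV-7 realizes them with the same number of layers.

\begin{definition}\label{def:sign}
A \emph{sign head} has a decay $w\in[\frac35,1)$ and an initial vector $h_0$. At position $t\ge1$ it receives a unit key $k_t$, a scalar value $v_t$ and a receptance $r_t$. It updates
\[
h_t=h_{t-1}\bigl(wI-\tfrac34k_t^Tk_t\bigr)+v_tk_t
\]
and outputs the sign of $h_tr_t^T$, which must be nonzero on every input.

A \emph{sign network} consists of finitely many sign heads arranged in layers. On input $\sigma_1\sigma_2\cdots$, the \emph{record} entering a layer at position $t$ consists of $\sigma_t$ and the outputs at position $t$ of all lower layers. The inputs $k_t,v_t,r_t$ of each head are arbitrary fixed functions of this record. In the first layer, we require one-dimensional heads with $k_t=r_t=1$, whose outputs together determine whether $t=1$.
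\end{definition}

\begin{thm}\label{thm:main}
Every regular language is recognized by an RWKV-7 model with three layers, and also by one with four.
\end{thm}

\begin{proof}
Take a deterministic finite automaton for the language, with states $Q=\{1,\dots,n\}$, initial state $q_0$ and accepting set $F$. Let $q_t$ be its state after $t$ tokens. For $t\le0$, put $q_t=q_0$ and let $\sigma_t$ be a blank that fixes every state. Write $\delta_{s,t}:Q\to Q$ for the map induced by $\sigma_{s+1}\cdots\sigma_t$, so that $\delta_{s,t}(q_s)=q_t$. By Lemma~\ref{lem:wiring}, it suffices to build a sign network with a head whose output is positive exactly when $q_t\in F$.

\textbf{First two layers.}
By Lemmas~\ref{lem:window} and~\ref{lem:clock} with $m=4n$, we can make the record entering the third layer determine $t\bmod 4n$ and the last $4n$ tokens.

Divide the positions into blocks of length $2n$. Block $b\ge0$ consists of the positions $s<t\le s+2n$, where $s=2nb$. At each of them, the record determines $b\bmod2$, the offset $t-s$, and the tokens $\sigma_{s-2n+1},\dots,\sigma_t$. It therefore determines both $f=\delta_{s-2n,s}$ and $\delta_{s-2n,t}$.

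\textbf{Third layer.}
Use a single head with $w=\frac34$ and $v_t=0$. Its $2n$ coordinates form two banks, numbered $0$ and $1$, each indexed by $Q$. Initially bank $0$ is $e_{q_0}$ and bank $1$ is zero. During block $b$, call bank $b\bmod2$ the source $X$ and the other bank the target $Y$. Choose the keys to run the $2n$ steps of Lemma~\ref{lem:avg} for $f$. Each step also multiplies the whole state by $\frac34$, which does not affect that lemma's conclusions.

At the start of each block, $X$ is a positive multiple of $e_p$, where $p=q_{s-2n}$. This holds for $b=0$ by the choice of $h_0$. If it holds for one block, then Lemma~\ref{lem:avg} leaves in $Y$ a positive multiple of $e_{f(p)}=e_{q_s}$, and $Y$ is the source of the next block.

\textbf{Readout.}
Let $r_t$ be zero on $Y$. At $X_q$, let it be $+1$ if $\delta_{s-2n,t}(q)\in F$ and $-1$ otherwise. By Lemma~\ref{lem:avg}, at every position of the block $X$ is nonnegative, nonzero and supported on states $q$ with $f(q)=q_s$. All such states satisfy $\delta_{s-2n,t}(q)=q_t$. Thus $h_tr_t^T$ equals $\sum_qX_q>0$ if $q_t\in F$, and $-\sum_qX_q<0$ otherwise.

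This gives three layers. Repeating the third layer gives four.
\end{proof}

\subsection{Lemmas for Theorem~\ref{thm:main}}

It remains to supply the window, the clock and the translation into RWKV-7 weights.

\begin{lemma}[Window]\label{lem:window}
For each $m\ge2$, there is a first layer whose outputs determine $\sigma_{t-m+1},\dots,\sigma_t$ and the parity of $t$.
\end{lemma}

\begin{proof}
A first-layer head computes $h_t=(w-\frac34)h_{t-1}+v_t$. Taking $w=\frac35$, $h_0=1$ and $v_t=0$ gives $h_t=(-\frac3{20})^t$, whose sign is the parity.

Number the letters $1,\dots,N$, let the blank be $0$, and put $B=4N+1$. Define
\[
z_0=0,\qquad z_t=z_{t-1}/B+B^{m-1}\sigma_t .
\]
The integer part of $z_t$ has base-$B$ digits $\sigma_t,\dots,\sigma_{t-m+1}$, and the fractional part is less than $N/(B-1)=\frac14$. For each $\theta\in\{\frac12,\frac32,\dots,B^m-\frac12\}$, the sequence $h_t=z_t-\theta$ is never zero and is computed by the head with
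\[
w=\tfrac34+\tfrac1B,\qquad h_0=-\theta,\qquad v_t=B^{m-1}\sigma_t-(1-\tfrac1B)\theta .
\]
The signs of these heads determine the integer part of $z_t$, and hence the last $m$ tokens. They also determine whether $t=1$, since this is the only position at which $\sigma_{t-1}$ is blank.
\end{proof}

\begin{lemma}[Clock]\label{lem:clock}
Let $m\ge2$ be even. If the first layer determines the parity of $t$, there is a second layer whose outputs determine $t\bmod m$.
\end{lemma}

\begin{proof}
Put $\phi=2\pi/m$. Let $k_t$, for $t\ge0$, alternate between two unit vectors in $\mathbb R^2$ with inner product $-\frac45\cos\phi$. Take $w=\frac35$, $v_t=0$ and $r_t=k_{t+1}$, so that the head outputs the sign of $u_t=h_tk_{t+1}^T$. The update rule gives
\[
u_{t+1}=\tfrac35h_tk_t^T+\tfrac35(\cos\phi)u_t\quad(t\ge0),
\qquad
h_tk_t^T=-\tfrac3{20}u_{t-1}\quad(t\ge1).
\]
Hence $u_{t+1}=\frac35(\cos\phi)u_t-\frac9{100}u_{t-1}$ for $t\ge1$. This is the recurrence satisfied by $(\frac3{10})^t\sin(t\phi+\psi)$ for every phase $\psi$. The two keys are linearly independent, so we can prescribe $u_0$ and $u_1$ by choosing $h_0$. For each residue $i$ modulo $m$, we therefore have a head with
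\[
u_t=\bigl(\tfrac3{10}\bigr)^t\sin\bigl((t-i+\tfrac12)\phi\bigr).
\]
This is never zero, because $m$ is even. It is positive exactly for $i\equiv t,t-1,\dots,t-m/2+1$, and this arc of residues determines $t\bmod m$.
\end{proof}

\begin{lemma}[Realization]\label{lem:wiring}
For any head of a sign network, there is an RWKV-7 model with the same number of layers whose output at every position is the output of that head.
\end{lemma}

\begin{proof}
\textbf{Initial states.}
We first make every $h_0$ zero without changing any later state. In the first layer, add $(w-\frac34)h_0$ to $v_1$. In later layers, replace $k_1$ and $v_1$ by $h_1/\|h_1\|$ and $\|h_1\|$; here $h_1\ne0$ because the readout is nonzero. The inputs of these later layers remain functions of the record, since the record determines whether $t=1$.

\textbf{Heads.}
Pad all heads with zeros to a common dimension $d\ge2$, and let $\zeta=\sqrt{d/2}\,(e_1-e_2)$. Give the head \eqref{eq:wkv} the key $k_t$, the receptance $r_t$ and the vector value $v_t\zeta$. Then $S_t=\zeta^Th_t$ by induction, so $p_t=\LN\bigl((h_tr_t^T)\zeta\bigr)=y_t\zeta$, where $y_t=\pm1$ is the required sign. Let $D$ be a large multiple of $d$. Any spare heads duplicate a used head and are ignored by $W_o$.

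\textbf{Inputs to the heads.}
Number the finitely many records that occur, including those leaving the last layer. Encode record $j$ as $\sqrt{D/2}\,(e_{2j-1}-e_{2j})$. We arrange that the stream entering each layer is the code of its record; the embedding does this for the first layer. The codes are linearly independent and fixed by $\LN$, so the projections can produce any functions of the record. In later layers, we obtain a desired value $v$ by taking $v'=2v-v^{\mathrm{first}}$, which is again a function of the record.

Reserve one coordinate that is always zero in the stream, and let the LayerNorm bias of each module set it to $1$. Turn on token shift ($\mu=1$) in this coordinate for the first layer's value projection. It then reads $0$ at $t=1$ and $1$ afterwards, which supplies the additive correction to $v_1$.

\textbf{Outputs of the heads.}
Let $W_o$ write $(y_t,-y_t)$ for each used head into two further coordinates of its own. The resulting stream $x$ determines the next record. It takes finitely many values, all with mean zero and the same norm, so their normalizations $\hat x$ (before the bias) are distinct vectors of squared norm $D$. Choose $\theta<D$ greater than the inner product of any two distinct ones. For each $\hat x$, give the MLP the hidden unit
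\[
z\mapsto\mathrm{ReLU}(z\hat x^T-\theta)^2,
\]
using the reserved coordinate for the offset. This unit is nonzero on $\hat x$ and zero on all other possible inputs. Choose its output weights so that it adds to $x$ the code of the next record minus $x$. This restores the encoding. After the last layer, the linear output map reads the desired sign from the code.
\end{proof}

\section{Conclusions}

Once a clock and a window are available, a single head that erases and averages can follow any finite automaton. Every transition matrix in the construction is a symmetric contraction. Under the conventions of the original theorem, RWKV-7 therefore needs neither its asymmetric copy transitions nor vector-valued or input-dependent gates to recognize the regular languages at constant depth.

\subsection{Limitations}

\paragraph{Width.}
The window layer has $(4|\Sigma|+1)^{4n}+1$ heads for an alphabet $\Sigma$. Each record is determined by the window, the clock and at most one further bit. Thus $D=(|\Sigma|+1)^{O(n)}$ suffices. This is exponential in the number of states, as are the lookup tables of \citet{peng}.

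\paragraph{Numerical Precision.}
Our states shrink with time, as do those of \citet{peng} once their construction is rescaled to the actual architecture. Both proofs therefore rely on scale-invariant normalization; see \citet{li} for limits on strictly stable updates read with a fixed margin.

As in the original proof, $O(\log t)$ bits describe what must be stored. The parity and clock states are $(\frac3{20})^t$ or $(\frac3{10})^t$ times vectors from a finite set. Every average in Lemma~\ref{lem:avg} has a zero operand, so each third-layer coordinate is $0$ or $(\frac34)^t2^{-j}$ with $0\le j\le t$. The window states are bounded, satisfy $|h_t|>\frac14$, and shrink errors by a factor $B\ge5$ per step. Rounding them by at most $\frac18$ per step changes no sign.

\subsection{Future Work}

The second layer serves only to turn parity into a clock. We do not know whether two RWKV-7 layers suffice for all regular languages.

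\end{document}
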